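\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\sinit}{s_{\mathsf{init}}}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\aud}{\mathsf{aud}}
\newcommand{\nuF}{\nu^{F}}
\newcommand{\nuI}{\nu^{\infty}}
\newcommand{\NPinter}{\ensuremath{\mathrm{NP}\cap\mathrm{coNP}}}
\newcommand{\rat}{\mathbb{Q}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\title{Guarantees Without Knowing the Odds:\\ Beyond Worst-Case Mean-Payoff Synthesis
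Under Polytopic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Beyond worst-case synthesis asks for a controller that meets one threshold on every play and
exceeds a second one in expectation against a stochastic model of the environment. For the
one-dimensional mean-payoff, Bruy\`ere, Filiot, Randour and Raskin placed the problem in
$\NPinter$ under two hypotheses: the model is known exactly, and the worst-case inequality is
strict. We remove both. In our setting each state of the environment carries a rational polytope
of distributions, from which an adversary chooses anew at every visit; this includes turn-based
stochastic games. The worst-case inequality may be strict or not, while the inequality on the
expectation stays strict. We prove that the problem remains in $\NPinter$, for finite-memory and
for arbitrary controllers. When the polytopes are given by their vertices, it is polynomial-time
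Turing equivalent to solving stochastic mean-payoff games. When they are single points,
deterministic mean-payoff games suffice. Recent algorithms for these games then give
quasi-polynomial and polynomial time, respectively. Finally, for inputs of size $L$, memory
$2^{\mathrm{poly}(L)}\log(2/\varepsilon)$ suffices to come within $\varepsilon$ of the
finite-memory optimum, and both an exponential factor and the logarithm are necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\smallskip\noindent\textbf{Beyond the worst case.}
A mean-payoff game describes what a system can guarantee against a hostile environment~\cite{EM79}.
A Markov decision process (MDP) describes what it can expect against a random one~\cite{Put94}.
Bruy\`ere, Filiot, Randour and Raskin~\cite{BFRR} combined the two in the \emph{beyond worst-case}
(BWC) problem. Given a game and a stochastic model of the adversary, one looks for a finite-memory
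strategy with mean-payoff above $\mu$ on all plays and above $\nu$ in expectation against the
model. Their main theorem places this problem in $\NPinter$.

\smallskip\noindent\textbf{What if the odds are not known?}
That theorem has two limitations. First, it needs the exact probability of every move of the
environment. Probabilities are usually estimated, they drift, and for some choices of the
environment there are no statistics at all. One then has a \emph{set} of distributions in each
state, and the expectation should be good however the environment picks from these sets. The
expectation requirement is now itself a stochastic game. The end-component analysis of~\cite{BFRR}
no longer applies, because the environment has a say in whether a component is left.

Second, the guarantee has to be strict. Hence one cannot ask for the best expectation among the
strategies that are \emph{optimal} in the worst case. As the example below shows, this question is
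not a limit of strict ones.

We solve the \textbf{robust BWC problem}, in which both limitations are lifted.
Table~\ref{tab:summary} gives an overview.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c||c|c|}
\hline
~model in each state & ~guarantee~ & ~\cite{BFRR,CR15}~ & \textbf{this paper}\\
\hline\hline
~one distribution & $>\mu$ & ~$\NPinter$, P$^{*}$~ & P$^{*}$\\
\hline
~one distribution & $\geq\mu$ & -- & \textbf{P}$^{*}$\\
\hline
~polytope, by vertices & $>\mu$, $\geq\mu$ & -- &
  ~\textbf{NP\,$\cap$\,coNP, quasi-polynomial}$^{*}$~\\
\hline
~polytope, by inequalities~ & ~$>\mu$, $\geq\mu$~ & -- & \textbf{NP\,$\cap$\,coNP}\\
\hline
\end{tabular}
\vspace{2mm}
\caption{One-dimensional mean-payoff with a strict expectation threshold. The bounds hold for
finite-memory and for arbitrary strategies. Starred bounds use the game solvers
of~\cite{Com26,OAI26}.}
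\label{tab:summary}
\end{table}

\smallskip\noindent\textbf{Example.}
In Fig.~\ref{fig:example}, the system repeatedly chooses between a risky gamble $b$ and a harmless
gamble $c$. All we know about the probability $q$ is that it lies in $[p,\frac12]$. The best
possible guarantee is mean-payoff $0$, and always playing $b$ has expectation $2$. If we only
require mean-payoff $>\mu$ for some $\mu<0$, finite-memory strategies approach expectation $2$ for
every $p$: they dilute a long run of losses by playing $c$.

Now require mean-payoff $\geq 0$. If $p>0$, expectation $2$ can still be approached, because $c$
never loses and almost surely repays any debt. If $p=0$, the environment may never pay in $c$. A
finite-memory strategy must then eventually abandon $b$, and the optimum drops to $0$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[->,>=latex,font=\small]
\node[draw,circle,minimum size=8mm] (a) at (0,0) {$a$};
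\node[draw,rectangle,minimum size=8mm] (b) at (-3.6,0) {$b$};
\node[draw,rectangle,minimum size=8mm] (c) at (3.6,0) {$c$};
\draw (0,0.95) -- (a);
\draw (a) -- node[above] {$0$} (b);
\draw (a) -- node[above] {$0$} (c);
\draw (b) to[bend left=35] node[above] {$9\ [\frac12]$} (a);
\draw (b) to[bend right=35] node[below] {$-1\ [\frac12]$} (a);
\draw (c) to[bend right=35] node[above] {$2\ [q]$} (a);
\draw (c) to[bend left=35] node[below] {$0\ [1-q]$} (a);
\end{tikzpicture}
\caption{The system owns the circle, and probabilities are in brackets. Parallel edges can be
removed by subdividing all edges.}
\label{fig:example}
\end{figure}

\smallskip\noindent\textbf{Contributions.}
All our results concern one weight function and a strict threshold on the expectation. First, the
robust BWC problem is in $\NPinter$, for strict and non-strict guarantees
(Thm.~\ref{thm:main}). For polytopes given by vertices, it is polynomial-time Turing equivalent to
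stochastic mean-payoff games, which it contains as a special case. The main tool is a reduction of
the finite-memory problem to a single stochastic game, played on two copies of the arena
(Thm.~\ref{thm:value}).

Second, three memoryless strategies and one bounded counter come within $\varepsilon$ of the
finite-memory optimum. The memory is logarithmic in $1/\varepsilon$, where that of~\cite{BFRR} is
polynomial. We show that the logarithm is needed, and so is a factor exponential in the number of
states (Thm.~\ref{thm:memory}). The latter corrects a bound stated in~\cite{BFRR}
(Rem.~\ref{rem:memory}).

Third, with infinite memory, the optimum is the value of the stochastic game restricted to the
worst-case winning states (Thm.~\ref{thm:infinite}).

\smallskip\noindent\textbf{Related work.}
The closest extension of~\cite{BFRR} is by Clemente and Raskin~\cite{CR15}. They treat several
dimensions and infinite memory, for one known model and strict thresholds. Br\'azdil, Ku\v{c}era
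and Novotn\'y~\cite{BKN16} optimize the expected mean-payoff of a known MDP under an energy
constraint on a second weight function. Their strategies may use infinite memory, and their
algorithms for general MDPs are pseudo-polynomial. We borrow from them the idea of alternating,
between a low and a high counter value, an optimal strategy with a memoryless strategy that refills
the counter. Dantam and Mayr~\cite{DM24} use a bounded counter in a similar way for almost-sure
objectives in MDPs.

Sure and probabilistic requirements have also been combined for parity conditions in
MDPs~\cite{AKV16,BRR17} and in stochastic games~\cite{CP19,DG26}, and for window objectives in
MDPs~\cite{GG26}. On the attainment of optima under sure constraints, which we do not study,
see~\cite{YT26}.

State-wise sets of distributions come from robust MDPs~\cite{Iye05,NE05}. Without a worst-case
requirement, Chatterjee et al.~\cite{CGKNZ24} reduce mean-payoff polytopic robust MDPs to
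stochastic games. Asadi et al.~\cite{ACG26} handle polytopes given by inequalities, for parity
objectives, by combining linear programming with guessed vertices. We do the same in
Sect.~\ref{sec:complexity}.

Two devices in our reduction have precedents: replacing a random move by an exchange between the
players~\cite{CJH03,CD11}, and penalizing an event by a sink of tiny probability~\cite{CF11}. For
running times we rely on two recent preprints. Mean-payoff games are solvable in polynomial time,
a result of OpenAI for which Comin~\cite{Com26} gives a proof with explicit bounds. Stochastic
mean-payoff games are solvable in quasi-polynomial time~\cite{OAI26}. Only
Cor.~\ref{cor:time} depends on these two results.

\smallskip\noindent\textbf{Structure of the paper.}
Sect.~\ref{sec:prelim} fixes notation and recalls standard facts. Sect.~\ref{sec:problem} states
the problem, and Sect.~\ref{sec:mp} solves it. Sect.~\ref{sec:conclusion} lists open questions.

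\section{Preliminaries}
\label{sec:prelim}

\smallskip\noindent\textbf{Two-player games.}
A \emph{game} $G=(S,E,w,S_1,S_2)$ is a finite directed graph $(S,E)$ with weights
$w\colon E\to\mathbb{Z}$, whose states are split between players \Pone\ and \Ptwo. Each state $s$
has a non-empty set $\Succ(s)$ of successors. We put $n=|S|$ and $W=\max(1,\max_e|w(e)|)$. Numbers
are written in binary, and \emph{size} means encoding length. The weight of a finite path is the
sum of its edge weights. A \emph{play} is an infinite path $\pi=s_0s_1\dots$, and
\[
\MP(\pi)=\liminf_{k\to\infty}\frac1k\sum_{i<k}w(s_i,s_{i+1}).
\]

\smallskip\noindent\textbf{Strategies.}
A strategy of $\mathcal{P}_i$ maps each finite path ending in a state $s\in S_i$ to a distribution
on $\Succ(s)$. Its \emph{outcomes} are the plays in which every step of $\mathcal{P}_i$ has
positive probability; the opponent is unrestricted. As in~\cite{BFRR}, a \emph{finite-memory}
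strategy is given by a finite Moore machine with deterministic updates and possibly randomized
outputs. By \emph{memoryless} we always mean pure and memoryless.

\smallskip\noindent\textbf{Markov chains.}
A finite weighted Markov chain almost surely enters a recurrent class $R$. The mean-payoff is then
almost surely $\gain(R)$, the stationary average of the weights. We use two further facts.
\begin{itemize}
\item[(M1)] A function on states that does not decrease in expectation is constant on each
recurrent class. (Consider a state of the class where it is maximal.)
\item[(M2)] If no cycle of $R$ has negative weight, then $\gain(R)\geq0$, with equality exactly
when all cycles of $R$ have weight $0$. (The stationary edge frequencies form a circulation that
is positive on all edges of $R$.)
\end{itemize}

\smallskip\noindent\textbf{Stochastic mean-payoff games.}
These are finite turn-based games with integer weights, in which each vertex belongs to Max, to
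Min, or to chance. Max maximizes the expectation of $\MP$ and Min minimizes it. Both have
memoryless strategies that are optimal from all vertices~\cite{LL69}. MDPs~\cite{Put94} and
deterministic mean-payoff games~\cite{EM79} are special cases. While Max follows such a strategy,
the value does not decrease in expectation, whatever Min does.

The \emph{threshold problem} asks whether a vertex has value $\geq0$. It lies in $\NPinter$, since
MDPs are solvable by linear programming. An oracle for it yields all values in polynomial time, by
binary search. It also yields optimal strategies: vertex by vertex, keep one edge that preserves
all values. Recall that $\mathrm{P}^{\NPinter}=\NPinter$~\cite{Bra79}.

\smallskip\noindent\textbf{Moves and potentials.}
A \emph{move} is a pair $(s,d)$, where $d$ is a rational distribution on $\Succ(s)$. We write
$w(s,d)=\sum_t d(t)w(s,t)$ and $d\cdot f=\sum_t d(t)f(t)$, and $\|f\|$ is the maximum norm. A
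\emph{recurrent class of a set $M$ of moves} is an irreducible Markov chain on a subset of $S$
that uses one move of $M$ in each of its states. The next lemma is a form of linear programming
duality for MDPs.

\begin{lemma}
\label{lem:potential}
Let $M$ be a finite set of moves and $f\colon S\to\rat$. Suppose that $\gain(R)\geq f(s)$ for
every recurrent class $R$ of $M$ and every state $s$ of $R$. Then some $h\colon S\to\rat$
satisfies
\[
w(s,d)+d\cdot h\ \geq\ f(s)+h(s)\qquad\text{for all }(s,d)\in M,
\]
and has size polynomial in $n$ and in the largest size of one of these inequalities.
\end{lemma}

\begin{proof}
If there is no solution, Farkas' lemma gives $x\colon M\to\rat_{\geq0}$ with
\[
\sum_{d}x(t,d)=\sum_{(s,d)}x(s,d)\,d(t)\quad\text{for all }t,
\qquad\qquad
\sum_{(s,d)}x(s,d)\bigl(w(s,d)-f(s)\bigr)<0 .
\]
Take such an $x$ with minimal support, and select one move of the support in each state that has
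one. By the equations, the selected moves form a Markov chain. Subtract from $x$ the largest
multiple of the stationary distribution of one of its recurrent classes that keeps $x$
non-negative. The equations are preserved, the last sum stays negative by hypothesis, and the
support shrinks. This is a contradiction. The size bound holds for any feasible linear
system~\cite[Ch.~10]{Sch86}.
\end{proof}

\section{Robust Beyond Worst-Case Synthesis}
\label{sec:problem}

A \emph{model} $\Pi$ assigns to each $s\in S_2$ a non-empty rational polytope $\Pi(s)$ of
distributions on $\Succ(s)$. Edges may have probability zero. We write $V(s)$ for the set of
vertices of $\Pi(s)$. In \emph{vertex form}, the sets $V(s)$ are listed. In \emph{inequality
form}, each $\Pi(s)$ is given by linear inequalities, for instance by an interval for each
probability. There may then be exponentially many vertices, each of polynomial size. The model is
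\emph{precise} if every $\Pi(s)$ is a single point.

A strategy of \Ptwo\ is \emph{compliant} if, after every path ending in $s\in S_2$, it plays a
distribution of $\Pi(s)$. For a strategy $\lambda_1$ of \Pone, let
\[
\Exp_s(\lambda_1)=\inf_{\lambda_2\text{ compliant}}\ \mathbb{E}_s^{\lambda_1,\lambda_2}(\MP).
\]

\begin{definition}
\label{def:problem}
Let $G$ be a game with a model $\Pi$ and a state $\sinit$, let $\mu,\nu\in\rat$, and let
${\rhd}\in\{>,\geq\}$. A strategy of \Pone\ is \emph{acceptable} from $s$ if all its outcomes
$\pi$ from $s$ satisfy $\MP(\pi)\rhd\mu$. The \emph{robust BWC problem} asks whether some
finite-memory strategy $\lambda_1$ is acceptable from $\sinit$ and has
$\Exp_{\sinit}(\lambda_1)>\nu$. Its \emph{infinite-memory variant} allows arbitrary strategies.
\end{definition}

Let $\nuF(s)$ be the supremum of $\Exp_s(\lambda_1)$ over the finite-memory strategies acceptable
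from $s$, and $\nuI(s)$ the supremum over all acceptable strategies, with
$\sup\emptyset=-\infty$. The two problems ask whether these \emph{optimal values} exceed $\nu$ at
$\sinit$. We write $L$ for the size of the input.

\begin{remark}
The polytopes may also depend on the memory of a finite Moore machine. The product of the game
with that machine brings this case back to ours, as in~\cite[Lemma~4]{BFRR}. So the mean-payoff
problem of~\cite{BFRR} is the case where the model is precise and $\rhd$ is $>$.
\end{remark}

Fixing a finite-memory strategy $\lambda_1$ gives a finite MDP $G[\lambda_1]$. Its states are the
pairs (state, memory) that occur in outcomes of $\lambda_1$, and at $(s,m)$ with $s\in S_2$ player
\Ptwo\ chooses $d\in V(s)$. Compliant strategies are randomized strategies of this MDP.
Conversely, its memoryless strategies are compliant, since the memory is determined by the path.
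Hence $\Exp_s(\lambda_1)$ is the minimal expected mean-payoff in $G[\lambda_1]$, and a memoryless
strategy of $G[\lambda_1]$ attains it.

\section{Mean-Payoff Value Function}
\label{sec:mp}

We outline the algorithm and state the main theorem in Sect.~\ref{sec:nutshell}.
Sects.~\ref{sec:pre} to~\ref{sec:correct} prove the algorithm correct.
Sects.~\ref{sec:complexity} and~\ref{sec:precise} derive the complexity bounds,
Sect.~\ref{sec:memory} treats memory, and Sect.~\ref{sec:infinite} treats infinite-memory
strategies.

\subsection{The approach in a nutshell}
\label{sec:nutshell}

\noindent\textbf{Recovering from bad luck.}
A finite-memory strategy cannot keep count of unbounded winnings. Runs of bad luck will therefore
force it, again and again, to make up for its losses. It must do so without risking further
unbounded losses, and without moving to states of lower value. The difficulty is circular: which
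recoveries are allowed depends on the values, and the values depend on which recoveries exist.

\smallskip\noindent\textbf{Audits.}
We settle both questions in one stochastic game, played on two copies of $G$. In the
\emph{nominal} copy, the play follows the model. At any time, the adversary may move it to the
\emph{audit} copy, where he also decides the results of the random draws, and where \Pone\ has to
show that she can recover.

Taken alone, this gives the adversary too much power, since he could steer a draw towards a state
of lower value. So \Pone\ may \emph{escape} and insist on a fair draw, at the price of a tiny
probability $\delta$ of ending the game with the lowest acceptable payoff. A few escapes are almost
free, but infinitely many are ruinous. We prove that the value of this game tends to $\nuF$ as
$\delta\to0$, and that one exponentially small $\delta$ determines the limit. This gives
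Alg.~\ref{alg:main}.

\begin{algorithm}[htb]
\caption{Finite-memory robust BWC problem, for a model in vertex form}
\label{alg:main}
\begin{algorithmic}[1]
\small
\STATE Compute the states from which \Pone\ can enforce $\MP\rhd\mu$; answer \textsc{No} if
$\sinit$ is not one of them
\STATE Restrict $G$ to these states, and normalize the weights and $\nu$ (Sect.~\ref{sec:pre})
\STATE Compute the value $y(\sinit)$ of the audit game $H_{\delta_0}$ (Sect.~\ref{sec:audit})
\STATE Round $y(\sinit)$ to the nearest rational $v(\sinit)$ with denominator at most $D$
\STATE Answer \textsc{Yes} if $v(\sinit)>\nu$, and \textsc{No} otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
The following holds for both ${\rhd}\in\{>,\geq\}$, for the robust BWC problem and for its
infinite-memory variant.
\begin{enumerate}
\item For models in vertex or inequality form, the problem is in $\NPinter$. The optimal value is
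$-\infty$ or a rational of polynomial size.
\item For models in vertex form, the optimal value is computable in polynomial time with an oracle
for the threshold problem of stochastic mean-payoff games. Conversely, that threshold problem
reduces to ours in polynomial time.
\item For precise models, the optimal value is computable in polynomial time with an oracle for
deterministic mean-payoff games.
\end{enumerate}
\end{theorem}

Values of deterministic mean-payoff games are computable in polynomial
time~\cite[Thm.~1]{Com26}. The threshold problem of stochastic mean-payoff games, with weights and
probabilities in binary, is decidable in deterministic time $2^{O(\log^2 L)}$~\cite{OAI26}. Items
2 and 3 therefore give the following.

\begin{corollary}
\label{cor:time}
The optimal values $\nuF$ and $\nuI$ are computable in deterministic time $2^{O(\log^2 L)}$ for
models in vertex form, and in polynomial time for precise models.
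\end{corollary}

\subsection{Preprocessing}
\label{sec:pre}

The first two steps are those of~\cite{BFRR}. Whenever we apply an affine map to the weights, we
apply it to $\nu$ as well.

\smallskip\noindent\textbf{Threshold.}
If $\mu=a/b$ with $b\geq1$, we replace $w$ by $bw-a$. So we assume $\mu=0$.

\smallskip\noindent\textbf{Winning states.}
Consider the states whose value in the deterministic mean-payoff game $G$ is $\rhd\,0$. From any
other state \Ptwo\ can violate the guarantee, whatever happened before. So no outcome of an
acceptable strategy leaves this set. No edge of \Ptwo\ leaves it either, and we restrict $G$ and
$\Pi$ to it. Now \Pone\ has a memoryless strategy $\gamma$ that is acceptable from all states.

\smallskip\noindent\textbf{Strict guarantees.}
If $\rhd$ is $>$, we call the current weights $w^\circ$ and continue with
\[
w=(n+1)\,w^\circ-1 .
\]
A simple cycle of positive $w^\circ$-weight then has positive $w$-weight. From now on, $\MP$, $W$
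and all values refer to $w$. Acceptability keeps its meaning: in the strict case, all outcomes
must have positive mean-payoff for $w^\circ$.

Call a strategy \emph{safe} if all its outcomes satisfy $\MP\geq0$. In the non-strict case, safe
and acceptable are the same. In the strict case, a safe strategy guarantees $1/(n+1)$ for
$w^\circ$, so it is acceptable. In both cases $\gamma$ is safe, because no simple cycle that it
allows has negative $w$-weight.

\subsection{Certificates and the counter strategy}
\label{sec:counter}

We begin with a sufficient condition for \Pone\ to approach given values $v$. For a memoryless
strategy $\alpha$ of \Pone, let $M_\alpha$ consist of the deterministic move to $\alpha(s)$ for
each $s\in S_1$, and of all moves $(s,d)$ with $s\in S_2$ and $d\in V(s)$.

\begin{definition}
\label{def:cert}
Let $\alpha,\beta$ be memoryless strategies of \Pone, let $v,y,h,h'\colon S\to\rat$ with
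$0\leq v\leq W$, and let $\kappa>0$ be rational. Put $Z=\{s\mid v(s)>0\}$. A move
$(s,d)\in M_\beta$ is \emph{level} if $s\in Z$ and $y(t)=y(s)$ for all $t\in\Supp(d)$. The
\emph{level graph} has the edges $(s,t)$ with $t\in\Supp(d)$ for some level move $(s,d)$. These
data form a \emph{certificate for $v$} if
\begin{itemize}
\item[(C1)] $d\cdot v\geq v(s)$ and $d\cdot y\geq y(s)$ for all $(s,d)\in M_\alpha\cup M_\beta$;
\item[(C2)] $w(s,d)+d\cdot h\geq v(s)+h(s)$ for all $(s,d)\in M_\alpha$;
\item[(C3)] the level graph has no cycle of negative weight;
\item[(C4)] $w(s,d)+d\cdot h'\geq\kappa+h'(s)$ for all level moves $(s,d)$.
\end{itemize}
\end{definition}

By (C2), strategy $\alpha$ earns $v$ on average. Along level moves, $\beta$ surely loses only a
bounded amount by (C3), and gains on average by (C4). The function $y$ ensures that the other
moves of $M_\beta$ are rare.

\begin{definition}
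\label{def:counter}
Given a certificate and an integer $C\geq W$, the \emph{counter strategy} $\lambda^C_1$ plays
$\alpha$ in \emph{nominal mode}, $\beta$ in \emph{recovery mode}, and $\gamma$ in \emph{secure
mode}. From a state of $Z$ it starts in nominal mode with counter $c=C$; from other states it
starts in secure mode. After each step $(s,t)$ outside secure mode, it sets
$c:=\min(C,\,c+w(s,t))$ and updates the mode as follows.
\begin{itemize}
\item[(a)] If $t\notin Z$ or $c<-C$, the mode becomes secure forever.
\item[(b)] Otherwise, it becomes recovery if $c<0$, becomes nominal if $c=C$, and is unchanged in
the remaining cases.
\end{itemize}
\end{definition}

This strategy observes only the states, not the distributions chosen by \Ptwo. There are at most
$3C+2$ combinations of mode and counter. A Moore machine that also stores the previous state
implements it with $O(nC)$ memory elements.

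\begin{theorem}
\label{thm:counter}
Given a certificate for $v$, every counter strategy is safe from all states. Moreover, there is an
integer $J$, of size polynomial in $L$ and in the size of the certificate, such that for all
$\varepsilon\in(0,1]$ and $C=20J^4\lceil\log_2(2/\varepsilon)\rceil$,
\[
\Exp_s(\lambda_1^C)\geq v(s)-\varepsilon\qquad\text{for all }s\in S .
\]
\end{theorem}

\begin{proof}
An outcome that enters secure mode has $\MP\geq0$ thanks to $\gamma$. On any other outcome,
$c\geq-C$ at all times, and $c$ is at most $C$ plus the weight of the current prefix. So all
prefixes have weight at least $-2C$, and $\MP\geq0$ again. This proves safety.

Adding a constant to $y$, we may assume $y\geq0$. Choose an integer $J\geq2$ such that
\begin{itemize}
\item $J\geq nW$, \ $J\geq W+2\|h\|$, \ and \ $J\geq W+2\|h'\|$;
\item $1/J\leq\kappa$, and $1/J\leq v(s)$ for all $s\in Z$;
\item $\sum_t d(t)\,(y(t)-y(s))^2\geq\|y\|^2/J$ for every non-level $(s,d)\in M_\beta$ with
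$s\in Z$.
\end{itemize}
The sums in the last item are positive rationals of polynomial size, so $J$ can be taken of
polynomial size. Fix an optimal memoryless strategy of \Ptwo\ in $G[\lambda_1^C]$. We analyze the
resulting finite Markov chain. A \emph{phase} is a maximal sequence of steps taken in one mode.

\smallskip\noindent\emph{Step 1: the counter rarely falls below $-C$.}
By (C1), every move taken outside secure mode satisfies
\[
d\cdot y^2-y(s)^2=\sum_t d(t)\,(y(t)-y(s))^2+2y(s)\,(d\cdot y-y(s))
\ \geq\ \sum_t d(t)\,(y(t)-y(s))^2 .
\]
Since $0\leq y^2\leq\|y\|^2$, the expected number of non-level moves taken in recovery mode is at
most $J$, from any state of the chain. By Markov's inequality and the strong Markov property,
$2Jk$ or more such moves occur with probability at most $2^{-k}$.

As $C\geq W$, the counter can fall below $-C$ only in a recovery phase. Such a phase begins with
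$c\geq-W$, and the cap at $C$ has no effect before it ends. Suppose that it has contained $e$
non-level moves so far. Its other steps form at most $e+1$ paths of the level graph, each of weight
at least $-(n-1)W$ by (C3). Hence
\[
c\ \geq\ -W-eW-(e+1)(n-1)W\ =\ -(e+1)\,nW\ \geq\ -(e+1)J .
\]
So $c<-C$ requires $e\geq\lfloor C/J\rfloor$, which has probability at most
$p_1=2^{-\lfloor C/(2J^2)\rfloor}$.

\smallskip\noindent\emph{Step 2: recovery takes a small share of the time.}
Let $R$ be a recurrent class outside secure mode, and run the chain inside $R$. By (C1) and (M1),
$v$ has a constant value $r\geq1/J$ on $R$, and $y$ is constant too. So all moves taken in
recovery mode in $R$ are level.

For a step $(s,t)$, put $\xi=w(s,t)+h(t)-h(s)$. Then $|\xi|\leq J$, and in nominal mode the
conditional mean of $\xi$ is at least $r$ by (C2). Let $\theta=J^{-3}$. Since
$e^{-z}\leq1-z+z^2$ for $|z|\leq1$, the conditional mean of $e^{-\theta\xi}$ in nominal mode is at
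most $1-\theta/J+\theta^2J^2=1$.

Call a time $i$ \emph{critical} if the mode is nominal at time $i$, and the weight collected from
time $i$ on drops below $-C$ within the current phase. The corresponding sum of the $\xi$'s is
then below $J-C$. By the maximal inequality for the non-negative supermartingale
$\exp(-\theta\sum\xi)$, stopped at the end of the phase, each time is critical with probability at
most
\[
p_2=e^{-(C-J)/J^3}.
\]
A complete nominal phase begins with $c=C$ and ends with $c<0$. The last time in it with $c=C$ is
critical. So the expected number of recovery phases that meet the first $k$ steps is at most
$kp_2+1$.

Now put $\xi'=w(s,t)+h'(t)-h'(s)$. In recovery mode its conditional mean is at least $1/J$ by
(C4). Within a recovery phase, the partial sums of the weights are at most $2C+W$, so those of
$\xi'$ are at most $2C+J$. By optional stopping, the expected length of the phase is at most
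$J(2C+J)$, from any state. Hence the stationary probability $\varphi$ of recovery mode is at most
$p_2J(2C+J)$. The terms in $h$ cancel under the stationary distribution, so $\gain(R)$ is the
stationary mean of $\xi$. As $r\leq J$, we get
\[
\gain(R)\ \geq\ (1-\varphi)\,r-\varphi J\ \geq\ r-2J^2(2C+J)\,p_2 .
\]

\smallskip\noindent\emph{Step 3: the expectation.}
Follow $v$ along the play and freeze it when secure mode is entered. By (C1) this is a bounded
submartingale, so its limit $X$ has mean at least $v(s)$. If secure mode is never entered, Step~2
gives $\MP\geq X-2J^2(2C+J)p_2$ almost surely. If it is entered outside $Z$, then $\MP\geq0=X$.
Otherwise the counter fell below $-C$, and $\MP\geq0\geq X-W$. Therefore
\[
\Exp_s(\lambda_1^C)\ \geq\ v(s)-Wp_1-2J^2(2C+J)\,p_2 .
\]
Let $\ell=\lceil\log_2(2/\varepsilon)\rceil$ and $C=20J^4\ell$. The two error terms are at most
$J\,2^{-10J^2\ell}$ and $120J^6\ell\,e^{1-20J\ell}$. Each of these is at most
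$2^{-\ell}\leq\varepsilon/2$.
\end{proof}

\subsection{The audit game}
\label{sec:audit}

We now build a stochastic game that finds the best certificate.

\smallskip\noindent\textbf{Constants.}
Let $Q\geq2$ be any integer such that every collection of at most $2n$ distributions from the sets
$V(s)$ has a common denominator at most $Q$. In particular, their positive probabilities are at
least $1/Q$. For both forms of the model, $Q$ can be taken of polynomial size. The following
numbers then have polynomial size too:
\[
K=2nW,\qquad W_1=K\bigl((n+1)W+1\bigr),\qquad T=2nQ^{2n},\qquad B=2TW_1,
\]
\[
D_0=(2n)!\,Q^{2n},\qquad D=(QD_0)^{2n+1},\qquad
\eta=\frac1{4QD^{n+1}},\qquad\delta_0=\frac{\eta}{TB}.
\]

\begin{definition}
\label{def:audit}
For $\delta\in(0,1)$, the \emph{audit game} $H_\delta$ is played in rounds by Max and Min. Its
\emph{positions} are $(s,\nom)$ and $(s,\aud)$ for $s\in S$, and an absorbing position $\bot$ with
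reward $0$. In a round from $(s,\nom)$ or $(s,\aud)$, Min may first \emph{switch}: the round then
ends in the other copy of $s$, with reward $B$. If he does not, the round goes as follows. Unless
it ends in $\bot$, it ends in a successor $t$ of $s$, in the same copy.
\begin{enumerate}
\item \emph{Nominal copy.} If $s\in S_1$, Max chooses $t$. If $s\in S_2$, Min chooses
$d\in V(s)$, and $t$ is drawn from $d$. The reward is $w(s,t)$.
\item \emph{Audit copy, $s\in S_1$.} Max chooses $t$. The reward is $K(n+1)\,w(s,t)$.
\item \emph{Audit copy, $s\in S_2$.} Min chooses $d\in V(s)$, and Max has two options.
\begin{itemize}
\item She \emph{escapes}. With probability $\delta$ the round ends in $\bot$, and otherwise $t$ is
drawn from $d$. The reward is $0$.
\item She \emph{names} some $t^*\in\Supp(d)$, and Min then chooses $t\in\Supp(d)$. The reward is
$K\bigl((n+1)\,w(s,t)+b\bigr)$, where the \emph{bonus} $b$ is $1$ if $t\neq t^*$ and $0$
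otherwise.
\end{itemize}
\end{enumerate}
The payoff is the lower limit of the average reward per round.
\end{definition}

This is an ordinary stochastic mean-payoff game. Add vertices that record the choices made within
a round, pad all rounds to the same length, and put the reward times that length on the last edge
of the round. The graph does not depend on $\delta$. It is finite, and of polynomial size for
models in vertex form. All rewards other than $B$ lie in $[-W_1,W_1]$.

By an \emph{audit round} we mean a round in the audit copy with neither switch nor escape. Such
rounds involve no chance. A simple cycle of audit rounds collects at most $n$ bonuses. Hence
\begin{equation}
\label{eq:sign}
\text{its reward is positive}\iff
\text{its weight is positive, or its weight is $0$ and it has a bonus.}
\end{equation}
The bonus is what handles non-strict guarantees. In Fig.~\ref{fig:example} with $p>0$, Max names
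the edge of weight $2$ in $c$, and Min has to pay either that weight or the bonus.

Min can change copies at a one-time cost, so $(s,\nom)$ and $(s,\aud)$ have the same value. We
denote it by $y_\delta(s)$. He can also stay in the nominal copy forever, so $y_\delta(s)\leq W$.

\begin{lemma}
\label{lem:limit}
The limit $v(s)=\lim_{\delta\to0}y_\delta(s)$ exists and is a rational with denominator at most
$D$. Moreover, $|y_\delta(s)-v(s)|\leq\delta TB$.
\end{lemma}

\begin{proof}
Fix memoryless strategies $\sigma$ of Max and $\tau$ of Min, and let $f_\delta(\sigma,\tau)$ be
the expected payoff from $(s,\nom)$. Setting $\delta=0$ gives a Markov chain on the $2n$ positions
other than $\bot$. In this chain, define
\[
f_0(\sigma,\tau)=\sum_R\mathbb{P}(\text{reach }R)\cdot\gain(R),
\]
where $R$ ranges over the recurrent classes without an escape, and gains refer to the rewards.

The play of $H_\delta$ is this chain, sent to $\bot$ with probability $\delta$ at each escape. A
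recurrent class with an escape thus yields payoff $0$ almost surely. From any position, the chain
reaches a recurrent class within $2n$ rounds with probability at least $Q^{-2n}$. So it spends at
most $T$ rounds outside these classes in expectation, and it is sent to $\bot$ during that time
with probability at most $\delta T$. Gains lie in $[-B,B]$, so $|f_\delta-f_0|\leq\delta TB$. Since
$y_\delta(s)=\max_\sigma\min_\tau f_\delta(\sigma,\tau)$, the estimate follows with
$v(s)=\max_\sigma\min_\tau f_0(\sigma,\tau)$.

The transition probabilities of the chain have a common denominator at most $Q$. Its absorption
probabilities and stationary distributions therefore solve integer linear systems of order at most
$2n$, with coefficients in $[-Q,Q]$. By Cramer's rule, the absorption probabilities have a common
denominator at most $D_0$, and each gain has denominator at most $QD_0$. There are at most $2n$
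classes, so $f_0$ has denominator at most $D$.
\end{proof}

The same computation shows that the gain of a recurrent class of any set $M_\alpha$ has
denominator at most $D$. The next lemma explains the choice of $B$ and $K$.

\begin{lemma}
\label{lem:min}
Let $\tau$ be an optimal memoryless strategy of Min in $H_\delta$.
\begin{itemize}
\item[(a)] If Max plays a finite-memory strategy against $\tau$, no recurrent class of the
resulting chain contains a switch.
\item[(b)] No cycle of audit rounds that is consistent with $\tau$ has positive reward.
\end{itemize}
\end{lemma}

\begin{proof}
If either claim failed, Max could earn more than $W$ against $\tau$ from some position, as we now
show. This contradicts $y_\delta\leq W$.

(a) Suppose that a recurrent class contains a switch. It contains no escape, since $\bot$ is
absorbing. Let Max use, in each position of the class, only choices that she makes there in the
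class. This keeps the play among those positions. From each of them, some sequence of at most $2n$
such rounds ends with a switch. By aiming for such a sequence in each block of $2n$ rounds, she
obtains a switch in the block with conditional probability at least $Q^{-2n}$. Her payoff is then
almost surely at least $B/T-W_1=W_1>W$.

(b) If some such cycle is positive, then so is a simple one. It has at most $n$ rounds and reward
at least $K$. By repeating it, Max earns at least $K/n=2W$.
\end{proof}

\subsection{Completeness and correctness}
\label{sec:correct}

Let $v$ be the limit from Lemma~\ref{lem:limit}. We prove that it is the finite-memory optimum.

\begin{theorem}
\label{thm:value}
We have $\nuF=v$, and safe strategies suffice to approach this value. There is a certificate for
$v$ of polynomial size.
\end{theorem}

We first show that every acceptable finite-memory strategy can be imitated in the audit game.

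\begin{lemma}[completeness]
\label{lem:complete}
If $\lambda_1$ has finite memory and is acceptable from $s_0$, then
$\Exp_{s_0}(\lambda_1)\leq v(s_0)$.
\end{lemma}

\begin{proof}
Let $x(s,m)$ be the minimal expected mean-payoff from $(s,m)$ in $G[\lambda_1]$. Then $|x|\leq W$,
the value of $x$ in the initial state is $\Exp_{s_0}(\lambda_1)$, and $x$ does not decrease in
expectation under any choice of \Ptwo. Every cycle of $G[\lambda_1]$ is repeated forever by some
outcome. So it has weight $\geq0$ in the non-strict case, and positive $w^\circ$-weight in the
strict case.

\smallskip\noindent\emph{A strategy for Max.}
Max keeps the memory $m$ of $\lambda_1$, and updates it in every round that is not a switch. In
states of $S_1$ she plays as $\lambda_1$, in both copies. Suppose that Min chooses $d$ at
$(s,\aud)$, and let $m'$ be the next memory element. If $x(t,m')<x(s,m)$ for some $t\in\Supp(d)$,
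she escapes. Otherwise she names a state $t^*$ drawn at random from $d$.

Let $\tau$ be an optimal memoryless strategy of Min in $H_\delta$. Let $\mathcal{M}$ be the finite
Markov chain of these two strategies from $(s_0,\nom)$, with $\delta$ replaced by $0$. In
$\mathcal{M}$, the function $x$ does not decrease in expectation. By (M1), it is constant on each
recurrent class $R$. An escape lowers $x$ with positive probability, so $R$ contains no escape.
Thus $R$ is also a recurrent class of the play in $H_\delta$. By Lemma~\ref{lem:min}(a), it lies
within one copy. We claim that the payoff in $R$ is at least the value of $x$ on $R$.

\smallskip\noindent\emph{Case 1: $R$ lies in the nominal copy.}
Then $R$ is a recurrent class of $G[\lambda_1]$ under a memoryless strategy of \Ptwo, and its
rewards are the weights. The claim follows from the minimality of $x$.

\smallskip\noindent\emph{Case 2: $R$ lies in the audit copy.}
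Each cycle of $R$ gives both a cycle of $G[\lambda_1]$ and a cycle of audit rounds consistent with
$\tau$. In the strict case, the latter has positive $w^\circ$-weight. So does one of the simple
cycles into which it decomposes. That simple cycle has positive $w$-weight, hence positive reward,
contrary to Lemma~\ref{lem:min}(b). So we are in the non-strict case.

Each cycle of $R$ now has weight $\geq0$ and, by Lemma~\ref{lem:min}(b), reward $\leq0$. So it has
weight $0$ and no bonus, and the payoff in $R$ is $0$. Every round that can occur in $R$ lies on a
cycle. Hence, in $R$, Min always chooses the named state, which is distributed according to $d$.
It follows that $R$ is a recurrent class of $G[\lambda_1]$ under a memoryless strategy of \Ptwo.
Its gain is $0$ by (M2). Therefore $x\leq0$ on $R$, which proves the claim.

\smallskip\noindent\emph{The cost of the escapes.}
Escapes occur only in transient states of $\mathcal{M}$, so their expected number is finite. The
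strategy of Max does not depend on $\delta$, and Min has finitely many memoryless strategies. So
this number has a bound $N$ that does not depend on $\delta$, and the play of $H_\delta$ reaches
$\bot$ with probability at most $\delta N$. Otherwise, by the claim, its payoff is almost surely at
least the limit of $x$. In $\mathcal{M}$, this limit has mean at least $\Exp_{s_0}(\lambda_1)$.
Hence $y_\delta(s_0)\geq\Exp_{s_0}(\lambda_1)-\delta NW$. Let $\delta$ tend to $0$.
\end{proof}

Conversely, an optimal strategy of Max contains a certificate.

\begin{lemma}[correctness]
\label{lem:correct}
There is a certificate for $v$ of polynomial size.
\end{lemma}

\begin{proof}
Let $y=y_{\delta_0}$, so that $\|y-v\|\leq\eta$. Let $\sigma$ be an optimal memoryless strategy of
Max in $H_{\delta_0}$. Let $\alpha$ and $\beta$ be its choices on $S_1$ in the nominal and in the
audit copy, respectively. We have $v\leq W$ because $y_\delta\leq W$. Lemma~\ref{lem:complete}
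applied to $\gamma$ gives $v\geq0$.

\smallskip\noindent\emph{(C1).}
Against $\sigma$, Min can realize each move $(s,d)\in M_\alpha\cup M_\beta$ as a round. He uses
the audit copy for the choices of $\beta$, and the nominal copy for all others. So
$d\cdot y\geq y(s)$, and hence $d\cdot v-v(s)\geq-2\eta$. The left side has denominator at most
$QD^n<1/(2\eta)$, so it is non-negative.

\smallskip\noindent\emph{(C2).}
Let $R$ be a recurrent class of $M_\alpha$ and $s$ one of its states. Against $\sigma$, Min can
stay in $R$ in the nominal copy. So $\gain(R)\geq y(s)\geq v(s)-\eta$. Both $\gain(R)$ and $v(s)$
have denominator at most $D$, and $\eta<D^{-2}$. Hence $\gain(R)\geq v(s)$, and
Lemma~\ref{lem:potential} provides $h$.

\smallskip\noindent\emph{(C3).}
On $Z$ we have $y\geq1/D-\eta>0$. Let $(s,d)$ be a level move with $s\in S_2$. If $\sigma$
escaped after $d$, we would have
\[
y(s)\leq(1-\delta_0)\,d\cdot y=(1-\delta_0)\,y(s),
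\]
which is false. So $\sigma$ names a state $t^*(s,d)$. Consequently, Min can repeat any simple
cycle of the level graph forever by audit rounds, using for each edge any level move that supports
it. Since $\sigma$ guarantees $y>0$ there, the reward of the cycle is positive.
By~\eqref{eq:sign}, its weight is non-negative.

\smallskip\noindent\emph{(C4).}
Consider a recurrent class of level moves. Following $\beta$ and the named states in it, we reach
a simple cycle without bonus. By~\eqref{eq:sign}, this cycle has positive weight. By (C3) and
(M2), the gain of the class is positive, hence at least $\kappa:=1/D$. Lemma~\ref{lem:potential}
provides $h'$.

\smallskip
Finally, $y$ is the payoff vector of a chain on $2n+1$ positions whose data have polynomial size.
The sizes of $v$, $h$ and $h'$ are bounded by Lemmas~\ref{lem:limit} and~\ref{lem:potential}.
\end{proof}

Thm.~\ref{thm:value} follows. Lemma~\ref{lem:complete} gives $\nuF\leq v$. Lemma~\ref{lem:correct}
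and Thm.~\ref{thm:counter} give safe, hence acceptable, finite-memory strategies that approach $v$.

\subsection{Complexity: algorithm and lower bound}
\label{sec:complexity}

We prove items 1 and 2 of Thm.~\ref{thm:main} for finite memory. The size of the optimal value is
bounded by Lemma~\ref{lem:limit} and Thm.~\ref{thm:value}. The preprocessing solves one
deterministic mean-payoff game, which fits within all the bounds claimed.

\begin{lemma}
\label{lem:vertex}
For models in vertex form, $\nuF$ and a certificate for it are computable in polynomial time with
an oracle for stochastic mean-payoff games. Hence the robust BWC problem for such models is in
$\NPinter$.
\end{lemma}

\begin{proof}
The game $H_{\delta_0}$ has polynomial size, and the oracle gives $y$ and $\sigma$. As
$2\eta<D^{-2}$, the number $v(s)$ is the only rational with denominator at most $D$ within
distance $\eta$ of $y(s)$. Continued fractions find it in polynomial time~\cite[Ch.~6]{Sch86}.
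Linear programming gives $h$ and $h'$.
\end{proof}

\begin{lemma}
\label{lem:ineq}
For models in inequality form, the robust BWC problem is in $\NPinter$.
\end{lemma}

\begin{proof}
By Thms.~\ref{thm:counter} and~\ref{thm:value}, the answer is positive exactly when there is a
certificate of polynomial size with $v(\sinit)>\nu$. We check a certificate without listing
vertices. Conditions (C1) and (C2) are linear in $d$, so at $s\in S_2$ they amount to linear
programs over $\Pi(s)$. The level moves at $s\in S_2\cap Z$ are the vertices of the face
\[
F(s)=\{d\in\Pi(s)\mid d(t)=0\text{ whenever }y(t)\neq y(s)\}.
\]
So (C4) is a linear program over $F(s)$. The pair $(s,t)$ is an edge of the level graph exactly
when $d(t)>0$ for some $d\in F(s)$. Once this graph is known, (C3) is a search for a negative
cycle. This proves membership in NP.

For coNP, note that shrinking the polytopes cannot lower $\nuF$. We show that two vertices per
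state suffice to preserve it. Some memoryless strategy $\tau$ of Min is optimal in $H_\delta$ for
a sequence of values $\delta\to0$. Let $\Pi'(s)$ be the convex hull of the distributions that
$\tau$ selects at the two copies of $s$. Build the audit game of $\Pi'$ with the same $Q$. It
arises from $H_\delta$ by deleting options of Min that $\tau$ does not use, so it has the same
values along the sequence. By Thm.~\ref{thm:value}, $\Pi'$ and $\Pi$ have the same $\nuF$.

A negative answer is thus witnessed by at most two points of each $\Pi(s)$, of polynomial size,
together with a witness from Lemma~\ref{lem:vertex} that the answer for their convex hulls is
negative.
\end{proof}

\begin{lemma}
\label{lem:hard}
The threshold problem of stochastic mean-payoff games reduces in polynomial time to the robust BWC
problem in vertex form, and to its infinite-memory variant.
\end{lemma}

\begin{proof}
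Give the vertices of Max to \Pone\ and all others to \Ptwo. At a chance vertex, $V(s)$ consists of
its distribution. At a vertex of Min, it consists of the Dirac distributions on the successors.
With $\mu=-W-1$, every strategy is acceptable, so $\nuF$ and $\nuI$ both equal the value of the
game. Cramer's rule gives a bound $D'$ of polynomial size on its denominator. The value is $\geq0$
exactly when it exceeds $\nu=-1/D'$.
\end{proof}

\subsection{Precise models}
\label{sec:precise}

For a precise model, deterministic games suffice. We adapt the classification of end-components
from~\cite{BFRR}, using audit rounds to decide which components are good.

Let $\Delta(s)$ be the only element of $\Pi(s)$, so that $G$ and $\Delta$ form an MDP. For
$U\subseteq S$, let $G_U$ be the restriction of $G$ to $U$, without the edges of \Ptwo\ that have
probability zero. A non-empty set $U$ is an \emph{end-component} (EC) if
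$\Supp(\Delta(s))\subseteq U$ for all $s\in U\cap S_2$, and $G_U$ is strongly connected and has no
dead end. The maximal ECs inside any set of states are disjoint and computable in polynomial
time~\cite{BK08}.

For an EC $U$, let $A(U)$ be the deterministic mean-payoff game formed by the audit rounds that
stay in $U$. We call $U$ \emph{good} if all positions of $A(U)$ have positive value.

\begin{lemma}
\label{lem:good}
With an oracle for deterministic mean-payoff games, one can compute in polynomial time disjoint
good ECs $U_1,\dots,U_k$ such that every good EC lies in one of them.
\end{lemma}

\begin{proof}
Start with $X=S$. Compute the maximal ECs $U$ inside $X$, and keep in $X$ only the states that lie
in such a $U$ and have positive value in $A(U)$. Repeat until $X$ is stable, which takes at most
$n+1$ iterations. The maximal ECs inside $X$ are then good. If $U'\subseteq U$ is a good EC, a
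winning strategy of Max in $A(U')$ also wins from $U'$ in $A(U)$, because Min has the same options
in both. So no state of a good EC is ever removed.
\end{proof}

Let $g_i$ be the maximal expected mean-payoff in $G_{U_i}$. It is the same from all states of this
EC. Consider the following stopping problem on the MDP: in any state of $U_i$, \Pone\ may stop and
receive $g_i$, and never stopping pays $0$. Let $z(s)$ be its value.

\begin{lemma}
\label{lem:precise}
All $g_i$ are positive, and $\nuF=z$.
\end{lemma}

\begin{proof}
\emph{Lower bound.}
In $G_{U_i}$, let $\alpha$ be memoryless and optimal for the expectation. Let $\beta$ come from an
optimal memoryless strategy of Max in $A(U_i)$. As in the proof of Lemma~\ref{lem:correct},
\eqref{eq:sign} shows that $\beta$ allows no negative cycle in $G_{U_i}$, and that all recurrent
classes of $M_\beta$ have positive gain. So $g_i>0$, and $\beta$ can play the role of $\gamma$ in
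$G_{U_i}$. All recurrent classes of $M_\alpha$ have gain $g_i$. With $y\equiv0$,
Lemma~\ref{lem:potential} completes a certificate for the constant $g_i$ in $G_{U_i}$. By
Thm.~\ref{thm:counter}, there is a finite-memory strategy that is safe in $G_{U_i}$ and has
expectation at least $g_i-\varepsilon$.

Stopping in $U_i$ can be seen as reaching a target with probability $g_i/W$. So the stopping
problem is a maximal reachability problem, and has an optimal memoryless strategy~\cite{BK08}.
Follow that strategy for at most $N$ steps. When it stops in $U_i$, start the strategy just
obtained. Change to $\gamma$ forever if no stop occurs within $N$ steps, or if \Ptwo\ ever takes
an edge of probability zero. This strategy is safe and has finite memory. Its expectation is at
least $z(s)-2\varepsilon$ for large $N$.

\smallskip\noindent\emph{Upper bound.}
By Thm.~\ref{thm:value}, it suffices to consider a safe finite-memory strategy $\lambda_1$. Here
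$G[\lambda_1]$ is a Markov chain without negative cycles. Let $R$ be a recurrent class of positive
gain. Its projection $U$ on $S$ is an EC, and we claim that $U$ is good.

Otherwise, there are a state $s\in U$ and a memoryless strategy $\tau$ of Min in $A(U)$ under
which no cycle of positive reward is reachable from $s$. Start from a pair $(s,m)\in R$. Let Max
follow $\lambda_1$ and always name a state drawn from $\Delta$. Against $\tau$, this gives a finite
Markov chain on a subset of $R$. Let $R'$ be one of its recurrent classes. As in Case~2 of
Lemma~\ref{lem:complete}, all cycles of $R'$ have weight $0$ and no bonus, so $R'$ is a recurrent
class of $G[\lambda_1]$ with gain $0$. But $R'\subseteq R$ forces $R'=R$, a contradiction.

So $U\subseteq U_i$ for some $i$, and $\gain(R)\leq g_i$. In the stopping problem, follow
$\lambda_1$ and stop on entering a recurrent class of positive gain. This earns at least the
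expectation of $\lambda_1$.
\end{proof}

The numbers $g_i$ and $z(s)$ are computable by linear programming. This proves item 3 of
Thm.~\ref{thm:main} for finite memory.

\begin{remark}
Algorithm~1 of~\cite{BFRR} does not use a stopping problem. It sets to $0$ all weights outside the
maximal winning ECs, and optimizes the mean-payoff of the modified MDP. This can overestimate the
optimum. Take states $a,b,c,f$ of \Pone, and a state $e$ of \Ptwo\ with the uniform distribution.
Let $w(a,b)=10$, $w(b,a)=-8$ and $w(f,f)=1$, and give weight $-10$ to $(b,c)$, $(c,e)$, $(c,f)$,
$(e,c)$ and $(e,a)$. For the guarantee $\MP>0$, the winning ECs are $\{a,b\}$ and $\{f\}$, so
$\nuF(a)=1$. In the modified MDP, the tour through $c$ and $e$ earns $10$ in an expected $6$
steps. The membership in $\NPinter$ stated in~\cite{BFRR} is unaffected, as Thm.~\ref{thm:main}
shows.
\end{remark}

\subsection{Memory requirements}
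\label{sec:memory}

In this section, values refer to the weights of the input.

\begin{theorem}
\label{thm:memory}
Let ${\rhd}\in\{>,\geq\}$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item If $\nuF(\sinit)>-\infty$, some pure acceptable strategy with at most
$2^{\mathrm{poly}(L)}\log_2(2/\varepsilon)$ memory elements has
$\Exp_{\sinit}\geq\nuF(\sinit)-\varepsilon$.
\item For each $k\geq1$, there is an instance with $k+3$ states, weights in $\{-1,1,2\}$,
threshold $\mu=0$ and a precise model with probabilities $\frac12$, in which every acceptable
strategy with $\Exp_{\sinit}\geq\nuF(\sinit)-\varepsilon$ has at least
$(2^k-1)\ln(1/\varepsilon)$ memory elements.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, apply Thm.~\ref{thm:counter} to the certificate of Thm.~\ref{thm:value}. The
preprocessing scales the weights by a factor at least $1$, so undoing it does not increase the
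error.

For item 2, take a state $\sinit$ of \Pone, states $c_1,\dots,c_k$ of \Ptwo, and absorbing states
$f$ and $g$ with loops of weight $1$ and $2$. From $\sinit$, \Pone\ moves to $f$ or to $c_1$. From
$c_i$, the play moves to $\sinit$ or to $c_{i+1}$, each with probability $\frac12$, where
$c_{k+1}=g$. All edges other than the loops have weight $-1$. Trying $c_1$ up to $N$ times before
moving to $f$ is acceptable for every $N$, so $\nuF(\sinit)=2$.

Consider an acceptable strategy with $m$ memory elements. No outcome visits $\sinit$ twice with
the same memory, since repeating that cycle would give an outcome of mean-payoff $-1$. So there
are at most $m$ attempts, and each reaches $g$ with probability $2^{-k}$. The expectation is
therefore at most $2-(1-2^{-k})^m$, and we need $(1-2^{-k})^m\leq\varepsilon$. The bound follows
from $-\ln(1-2^{-k})\leq1/(2^k-1)$.
\end{proof}

\begin{remark}
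\label{rem:memory}
With $\nu=\frac32$, the instances of item 2 need $\Omega(2^k)$ memory elements, although their
weights, thresholds and probabilities are constants. So the upper bound of~\cite[Thm.~4]{BFRR},
polynomial in the sizes of the game and the model and in the values of the weights and thresholds,
does not hold as stated. The controller is nevertheless succinct: its counter has
$\mathrm{poly}(L)+O(\log\log(4/\varepsilon))$ bits.
\end{remark}

\subsection{Infinite-memory strategies}
\label{sec:infinite}

With an unbounded counter, no recovery is needed. It is enough to monitor the total weight, an
idea used for precise models in~\cite{BFRR,CR15}. Let $G_\Pi$ be the nominal copy of the audit
game, without switches. This is the stochastic game on the preprocessed arena in which Min chooses
the distributions.

\begin{theorem}
\label{thm:infinite}
For both ${\rhd}\in\{>,\geq\}$ and every state $s$ of the preprocessed game, $\nuI(s)$ is the
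value of $s$ in $G_\Pi$.
\end{theorem}

\begin{proof}
In this proof, $v$ denotes the value of $G_\Pi$. An optimal memoryless strategy of Min is
compliant, so $\nuI\leq v$.

Conversely, $0\leq v\leq W$ because $\gamma$ is safe. Let $\alpha$ be an optimal memoryless
strategy of Max. Each recurrent class of $M_\alpha$ has gain at least the value of its states. By
Lemma~\ref{lem:potential}, there is $h$ of polynomial size such that
\begin{equation}
\label{eq:inf}
d\cdot v\geq v(s)\quad\text{and}\quad w(s,d)+d\cdot h\geq v(s)+h(s)
\qquad\text{for all }(s,d)\in M_\alpha .
\end{equation}
By linearity, these inequalities hold for all $d\in\Pi(s)$. Let \Pone\ play $\alpha$ as long as
the current state has $v>0$ and the total weight so far is at least $-C$. When either condition
fails, she plays $\gamma$ forever. This strategy is safe.

Fix any compliant strategy of \Ptwo. Take $J\geq W+2\|h\|$ such that all positive values of $v$
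are at least $1/J$. Define $\xi$ and $X$ as in the proof of Thm.~\ref{thm:counter}. The
supermartingale of Step~2 shows that, while $\alpha$ is played, the total weight falls below $-C$
with probability at most $p_2=e^{-(C-J)/J^3}$. If $\gamma$ starts in a state with $v=0$, then
$\MP\geq0=X$. If $\alpha$ is played forever, the conditional mean of $\xi$ in step $i$ is at least
$v(s_i)$, which tends to $X$. The strong law for bounded martingale differences then gives
$\MP\geq X$ almost surely. So the expectation from $s$ is at least $v(s)-Wp_2$, and $p_2\to0$ as
$C\to\infty$.
\end{proof}

We can now finish the proof of Thm.~\ref{thm:main}. The value of $G_\Pi$ is the payoff of a pair
of memoryless strategies, so it is a rational of polynomial size. In vertex form, $G_\Pi$ has
polynomial size. With Lemma~\ref{lem:hard} this gives item 2, and hence membership in $\NPinter$.
For a precise model, $G_\Pi$ is an MDP, which gives item 3.

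In inequality form, a positive answer is witnessed by $\alpha$, $h$ and a function $0\leq v\leq W$
that satisfy~\eqref{eq:inf} and $v(\sinit)>\nu$. The lower bound above uses nothing else, and
linear programming checks~\eqref{eq:inf}. A negative answer is witnessed by one vertex of each
$\Pi(s)$ such that the resulting MDP has value at most $\nu$ at $\sinit$. This gives item 1.

\section{Conclusion}
\label{sec:conclusion}

For the one-dimensional mean-payoff with a strict expectation threshold, beyond worst-case
synthesis needs neither an exact stochastic model nor a strict guarantee. With a polytope of
distributions in each state, the problem stays in $\NPinter$. When the vertices are listed, it is
as hard as stochastic mean-payoff games and no harder, up to polynomial-time Turing reductions.
Near-optimal finite-memory controllers consist of three memoryless strategies and one bounded
counter.

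Three questions are left open. We compute the optimal expectation exactly, but we do not decide
whether it is attained, which a non-strict expectation threshold would require. For polytopes given
by inequalities, we do not know a polynomial reduction to stochastic games. Finally, we have not
considered the shortest path, the other value function studied in~\cite{BFRR}.

\begin{thebibliography}{99}

\bibitem{AKV16}
S.~Almagor, O.~Kupferman, and Y.~Velner.
Minimizing expected cost under hard Boolean constraints, with applications to quantitative
synthesis. In \emph{Proc. of CONCUR}, 2016.

\bibitem{ACG26}
A.~Asadi, K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, A.~Montaseri, and A.~Shafiee.
Quantitative analysis of $\omega$-regular robust MDPs. arXiv:2608.25968, 2026.

\bibitem{BK08}
C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{BRR17}
R.~Berthon, M.~Randour, and J.-F. Raskin.
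Threshold constraints with guarantees for parity objectives in Markov decision processes.
In \emph{Proc. of ICALP}, 2017.

\bibitem{Bra79}
G.~Brassard. A note on the complexity of cryptography.
\emph{IEEE Transactions on Information Theory}, 25(2):232--233, 1979.

\bibitem{BKN16}
T.~Br\'azdil, A.~Ku\v{c}era, and P.~Novotn\'y.
Optimizing the expected mean payoff in energy Markov decision processes.
In \emph{Proc. of ATVA}, 2016. arXiv:1607.00678.

\bibitem{BFRR}
V.~Bruy\`ere, E.~Filiot, M.~Randour, and J.-F. Raskin.
Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games.
\emph{Information and Computation}, 254:259--295, 2017.
Our numbering and remarks refer to arXiv:1309.5439.

\bibitem{CD11}
K.~Chatterjee and L.~Doyen. Energy and mean-payoff parity Markov decision processes.
In \emph{Proc. of MFCS}, 2011. arXiv:1104.2909.

\bibitem{CF11}
K.~Chatterjee and N.~Fijalkow. A reduction from parity games to simple stochastic games.
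In \emph{Proc. of GandALF}, 2011.

\bibitem{CJH03}
K.~Chatterjee, M.~Jurdzi\'nski, and T.A. Henzinger. Simple stochastic parity games.
In \emph{Proc. of CSL}, 2003.

\bibitem{CGKNZ24}
K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, P.~Novotn\'y, and D.~\v{Z}ikeli\'c.
Solving long-run average reward robust MDPs via stochastic games.
In \emph{Proc. of IJCAI}, 2024. arXiv:2312.13912.

\bibitem{CP19}
K.~Chatterjee and N.~Piterman.
Combinations of qualitative winning for stochastic parity games.
In \emph{Proc. of CONCUR}, 2019.

\bibitem{CR15}
L.~Clemente and J.-F. Raskin.
Multidimensional beyond worst-case and almost-sure problems for mean-payoff objectives.
In \emph{Proc. of LICS}, pages 257--268, 2015.

\bibitem{Com26}
C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{DM24}
M.~Dantam and R.~Mayr.
Finite-memory strategies for almost-sure energy-meanpayoff objectives in MDPs.
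arXiv:2404.14522, 2024.

\bibitem{DG26}
L.~Doyen and S.~Guha.
Algorithm and strategy construction for sure-almost-sure stochastic parity games.
arXiv:2601.03381, 2026.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8(2):109--113, 1979.

\bibitem{GG26}
P.~Gaba and S.~Guha.
Beyond-worst-case synthesis for window mean payoff in Markov decision processes.
arXiv:2605.12191, 2026.

\bibitem{Iye05}
G.N. Iyengar. Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem{LL69}
T.M. Liggett and S.A. Lippman.
Stochastic games with perfect information and time average payoff.
\emph{SIAM Review}, 11(4):604--607, 1969.

\bibitem{NE05}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
\emph{Operations Research}, 53(5):780--798, 2005.

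\bibitem{OAI26}
OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time.
Preprint, \url{github.com/openai/math}, October 2026.

\bibitem{Put94}
M.L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{Sch86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{YT26}
T.~Yamauchi and K.~Tei. Attaining optimal values under sure constraints.
arXiv:2611.09244, 2026.

\end{thebibliography}

\end{document}
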